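# Certifying the Stability of Q-learning with Linear Function Approximation: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the stability of Q-learning with linear function approximation can be verified efficiently when the model is known. Chen, Zhang, Doan, Maguluri and Clarke attach a number $\delta(\pi)$ to the sampling policy and prove a finite-time bound when $\delta(\pi)>\gamma^2$, but their formula for $\delta(\pi)$ ranges over all deterministic policies. We show that, with $m$ actions, the threshold for efficient verification is the strictly larger number
$$\delta_m(\gamma)=1\Big/\,\mathbb E\max\Big\{g_1^2,\ \tfrac{\gamma^{-2}-1}{m-1}g_2^2,\ \dots,\ \tfrac{\gamma^{-2}-1}{m-1}g_m^2\Big\},$$
where the $g_a$ are independent standard Gaussians. When $\delta(\pi)>\delta_m(\gamma)$, one semidefinite program certifies stability and supplies the constant in the finite-time bound. For any smaller threshold, it is NP-hard to distinguish instances that meet it from instances on which Q-learning diverges exponentially from an open cone of initial points. This holds for every $m\ge2$ and every rational discount factor. We also determine the exact threshold for the uniform sampling policy.

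## 1 Introduction

Q-learning [19] estimates the optimal state-action value function of a Markov decision process (MDP) from a trajectory generated by a sampling policy. On large problems it is combined with function approximation, and it can then diverge, even when the approximation is linear [1, 13]. Suitable parameter-dependent sampling policies keep the iterates bounded [12, 15]. For a fixed sampling policy $\pi$, the standard convergence guarantees need a condition relating $\pi$, the features and the discount factor $\gamma$.

One such condition was introduced in [14]. Building on it, Chen et al. [6] defined a number $\delta(\pi)\in[0,1]$ and proved a finite-time bound under Markovian sampling when $\delta(\pi)>\gamma^2$. They also expressed $\delta(\pi)$, for a known model with $n$ states and $m$ actions, through $m^n$ eigenvalue problems. The recent condition of [11] involves the joint spectral radius of $m^n$ matrices. The joint spectral radius of a general family is hard to approximate [17], but this says nothing about the families that come from Q-learning. It is therefore natural to ask: *how large must $\delta(\pi)$ be before stability can be verified in polynomial time, by any method?*

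We answer this question in three parts.

1. We give a semidefinite program (SDP) that certifies stability whenever $\delta(\pi)$ exceeds an explicit number $\delta_m(\gamma)$.
2. We prove that no polynomial-time test has a smaller threshold unless P = NP. The bad instances of our reduction actually diverge, so the result covers every sound test, whatever Lyapunov function or other argument it uses.
3. We find the threshold for uniform sampling. As $\gamma\to1$, its distance from one has order $1-\gamma$, whereas $1-\delta_m(\gamma)$ has order $(1-\gamma)^{3/2}$.

The closest earlier results come from optimization and complexity theory. For two actions and uniform sampling, our positive result is the rank-two case of the matrix cube theorem [2]. Our proof for uniform sampling selects the largest Gaussian coordinate, as in the hidden-state models of [20]. For general policies we need a different comparison, which rests on Šidák's inequality [16].

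The hardness proof follows a plan of [9, 5]: encode a constraint system as a subspace, and use the central limit theorem to separate coordinate vectors from spread vectors. The argument in [5] uses an $L_1$ average over blocks, for which mass concentrated on a few blocks is harmless. Such concentration is a known obstacle for other norms [3], and it matters for the $L_2$ average in $\delta(\pi)$. We handle it with tensor powers, a standard amplification tool (see, e.g., [4]), and a short counting argument. We then build an MDP in which a satisfying assignment becomes an attracting direction of growth. Its features grow geometrically along a trajectory, as in the example of [18].

## 2 MDP and Q-learning

Let $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ be a finite MDP with $\mathcal A=\{1,\dots,m\}$, $m\ge2$, and $\gamma\in(0,1)$. Let $\phi(s,a)\in\mathbb R^d$ be features with Euclidean norm $\|\phi(s,a)\|\le1$. A policy $\pi$ generates transitions $X_k=(S_k,A_k,S_{k+1})$, and Q-learning performs the update
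$$\theta_{k+1}=\theta_k+\epsilon_kF(X_k,\theta_k),\tag{1}$$
where
$$F((s,a,s'),\theta)=\phi(s,a)\Big[\mathcal R(s,a)+\gamma\max_{a'}\phi(s',a')^\intercal\theta-\phi(s,a)^\intercal\theta\Big].$$

**Definition 2.1.** *An* instance *consists of an MDP, features and a policy $\pi$, all listed explicitly with rational entries. We require that $\{S_k\}$ be irreducible and aperiodic, with stationary distribution $\mu$, and that $\Sigma=\mathbb E_\mu[\phi(s,a)\phi(s,a)^\intercal]$ be positive definite.*

Here $\mathbb E_\mu$ is the expectation over a stationary transition. Write $\bar F(\theta)=\mathbb E_\mu[F(X,\theta)]$. The number $\delta(\pi)$ of [6] and its reciprocal $\Lambda\ge1$ are given by
$$\Lambda=\frac1{\delta(\pi)}=\max_{\theta\ne0}\frac{\mathbb E_\mu[\max_{a'}(\phi(s,a')^\intercal\theta)^2]}{\theta^\intercal\Sigma\theta}.\tag{2}$$
Thus $\delta(\pi)>\gamma^2$ exactly when some $\alpha>0$ satisfies
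$$\gamma^2\,\mathbb E_\mu[\max_{a'}(\phi(s,a')^\intercal\theta)^2]-\theta^\intercal\Sigma\theta\le-\alpha\|\theta\|^2\quad\text{for all }\theta.\tag{3}$$
In that case, the Cauchy–Schwarz inequality and stationarity give
$$(\theta-\theta')^\intercal(\bar F(\theta)-\bar F(\theta'))\le-(1-\gamma\sqrt\Lambda)\,(\theta-\theta')^\intercal\Sigma(\theta-\theta'),$$
so the Lipschitz map $\bar F$ has a unique zero $\theta^*$. By [6, Theorem 3.2], for every sufficiently small constant step size $\epsilon$,
$$\mathbb E\|\theta_k-\theta^*\|^2\le\beta_1(1-\alpha\epsilon/2)^{k-\tau}+2\beta_2\epsilon\tau/\alpha\quad\text{for all }k\ge\tau.\tag{4}$$
Here $\tau=O(\log(1/\epsilon))$ is a mixing time, and $\beta_1,\beta_2$ do not depend on $k$ or $\epsilon$. We will contrast (4) with the following behavior.

**Definition 2.2.** *An instance with zero rewards is* divergent *if there are a nonempty open cone $\mathcal K\subset\mathbb R^d\setminus\{0\}$ and constants $c,C,\bar\epsilon>0$ with the following property. Take any $\theta_0\in\mathcal K$, any initial state, and any nonincreasing positive step sizes with $\epsilon_0\le\bar\epsilon$ and $T_k:=\sum_{j<k}\epsilon_j\to\infty$. Then for all $k$,*
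$$\mathbb P\big(\|\theta_j\|\ge c\,e^{cT_j}\|\theta_0\|\text{ for all }j\le k\big)\ge\exp\Big(-C\epsilon_0-C\sum_{j<k}\epsilon_j^2\Big).\tag{5}$$

**Remark 2.1.** *For every sufficiently small constant step size, (5) makes $\mathbb E\|\theta_k\|^2$ grow exponentially. For square-summable step sizes, it gives $\|\theta_k\|\to\infty$ with a probability that tends to one as the steps are scaled down.*

## 3 Main Results

Section 3.1 gives the certificate, and Section 3.2 shows that its threshold is optimal. Section 3.3 discusses the size of the threshold. The two theorems are proved in the Appendix.

### 3.1 A semidefinite certificate of stability

At each state we bound the maximum in (2) by a quadratic form. This gives an SDP in a scalar $\lambda$ and symmetric $d\times d$ matrices $M_s$:
$$\hat\Lambda=\min\Big\{\lambda:\ M_s\succeq\phi(s,a)\phi(s,a)^\intercal\ \text{ for all }s,a,\quad\sum_s\mu(s)M_s\preceq\lambda\Sigma\Big\}.\tag{6}$$
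Every feasible $\lambda$ is at least $\Lambda$. If also $\gamma^2\lambda<1$, then (3) and (4) hold with
$$\alpha=(1-\gamma^2\lambda)/\operatorname{tr}(\Sigma^{-1}).\tag{7}$$

Throughout, $g_0,g_1,g_2,\dots$ are independent standard Gaussians.

**Definition 3.1.** *Let $e_m=\mathbb E\max_{1\le a\le m}g_a^2$ and $\rho_m=(e_m-1)/(m-1)$. For $x\ge1$, let*
$$\Psi_m(x)=\mathbb E\max\Big\{g_1^2,\ \frac{x-1}{m-1}\max_{2\le a\le m}g_a^2\Big\},\qquad\Psi_m^{\rm u}(x)=1+\rho_m(x-1).$$
*The two thresholds are $\delta_m(\gamma)=1/\Psi_m(\gamma^{-2})$ and $\delta_m^{\rm u}(\gamma)=1/\Psi_m^{\rm u}(\gamma^{-2})$.*

Both $\Psi_m$ and $\Psi_m^{\rm u}$ are strictly increasing and 1-Lipschitz, and they are smaller than $x$ for $x>1$. Hence both thresholds lie in $(\gamma^2,1)$.

**Theorem 3.1.** *(a) Every instance satisfies $\Psi_m(\hat\Lambda)\le\Lambda\le\hat\Lambda$. If $\pi$ is uniform, then also $\Psi_m^{\rm u}(\hat\Lambda)\le\Lambda$.*

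*(b) There is a test that takes an instance and a rational $\eta\in(0,1)$, runs in time polynomial in their bit length, and accepts whenever $\delta(\pi)\ge\delta_m(\gamma)+\eta$. For uniform $\pi$ it accepts whenever $\delta(\pi)\ge\delta_m^{\rm u}(\gamma)+\eta$. On every instance that it accepts, it outputs an $\alpha>0$ satisfying (3).* (See Appendix A for the proof.)

**Remark 3.1.** *For uniform $\pi$, the choice $M_s=\sum_a\phi(s,a)\phi(s,a)^\intercal$ gives $\hat\Lambda\le m$. So the SDP certifies every such instance when $\gamma^2<1/m$.*

### 3.2 Optimality among polynomial-time tests

The certificate involves two relaxations: condition (3) is only sufficient for stability, and (6) is only sufficient for (3). One might therefore expect a test that studies the dynamics directly to have a better threshold. The next theorem rules this out.

**Theorem 3.2.** *Fix $m\ge2$, a rational $\gamma\in(0,1)$ and $\eta>0$. Among instances with $m$ actions, discount factor $\gamma$, zero rewards and a policy of full support, it is NP-hard to distinguish the following two cases:*

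*(a) $\delta(\pi)\ge\delta_m(\gamma)-\eta$;*

*(b) the instance is divergent.*

*If $\gamma^2>1/m$, the same holds among instances with the uniform policy, with $\delta_m^{\rm u}(\gamma)$ in place of $\delta_m(\gamma)$.* (See Appendix B for the proof.)

**Remark 3.2.** *For small $\eta$, the instances in case (a) satisfy (3). Hence, unless P = NP, no sufficient condition for stability that is implied by (3) can be checked in polynomial time.*

**Remark 3.3.** *The hard instances are well conditioned. The matrix $\Sigma$ has condition number at most 2, and the total-variation mixing time of $\{S_k\}$ is bounded in terms of $m,\gamma,\eta$. The difficulty lies in finding the cone $\mathcal K$, whose axis encodes a satisfying assignment of a Boolean formula.*

### 3.3 Discussion and numerical values

For two actions, $\rho_2=2/\pi$, and integration in polar coordinates gives
$$\Psi_2(1+t)=1+\frac2\pi\Big(\sqrt t-(1-t)\arctan\sqrt t\Big).$$
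The table lists the resulting thresholds for $\delta(\pi)$.

| $\gamma$ | Stability guaranteed: $\gamma^2$ | Verifiable, uniform policy: $\delta_2^{\rm u}(\gamma)$ | Verifiable, any policy: $\delta_2(\gamma)$ |
|---|---|---|---|
| 0.75 | 0.5625 | 0.6688 | 0.6853 |
| 0.90 | 0.8100 | 0.8701 | 0.9187 |
| 0.99 | 0.9801 | 0.9872 | 0.9976 |

The two thresholds behave differently at long horizons. Write $u_+=\max(u,0)$. The quantity $\mathbb E(u-g_1^2)_+$ is at most $4u^{3/2}/(3\sqrt{2\pi})$ and is asymptotic to this bound as $u\downarrow0$. By dominated convergence, as $\gamma\to1$,
$$1-\delta_m(\gamma)\sim\frac{8\,\mathbb E\max_{2\le a\le m}|g_a|^3}{3\sqrt\pi\,(m-1)^{3/2}}\,(1-\gamma)^{3/2},\qquad1-\delta_m^{\rm u}(\gamma)\sim2\rho_m(1-\gamma).$$
Suppose that $m$ is fixed and $\delta(\pi)\ge1-1/H$ with $H$ large. Then Q-learning is stable for effective horizons $1/(1-\gamma)$ up to order $H$. In the worst case, this can be verified efficiently only up to order $H^{2/3}$, unless P = NP. Under uniform sampling only the constant factor $\rho_m$ is lost.

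## 4 Conclusion

We have determined how large $\delta(\pi)$ must be for the stability of Q-learning with linear function approximation to be verifiable in polynomial time, both for arbitrary and for uniform sampling policies. One SDP attains both thresholds. The results are worst-case statements about explicitly given models. Two questions remain open: the threshold for policies with a prescribed minimum action probability, and the number of samples needed to obtain a certificate from a single trajectory.

## A Proof of Theorem 3.1

We use Šidák's inequality [16]. If $Z_0,\dots,Z_l$ are centered and jointly Gaussian, and $r_0,\dots,r_l\ge0$, then
$$\mathbb P(|Z_i|\le r_i,\ 0\le i\le l)\ge\mathbb P(|Z_0|\le r_0)\,\mathbb P(|Z_i|\le r_i,\ 1\le i\le l).$$
Let $Y=\max_{2\le a\le m}|g_a|$ and
$$J(x,y)=\mathbb E\Big(\frac{x}{m-1}Y^2-yg_0^2\Big)_+.$$
The function $J$ is convex on $\mathbb R^2$ and nondecreasing in $x$, and $\Psi_m(x)=1+J(x-1,1)$.

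**Lemma A.1.** *Let $V\in\mathbb R^{m\times N}$ with $N\ge m$. Put $Z_a=\sum_{c=1}^NV_{ac}g_c$, $\sigma_a^2=\mathbb EZ_a^2$ and $\omega=\sum_{a=1}^mV_{aa}^2$. Then*
$$\mathbb E\max_bZ_b^2\ge\sigma_a^2+J(\omega-\sigma_a^2,\sigma_a^2)\quad\text{for every }a,\tag{8}$$
$$\mathbb E\max_bZ_b^2\ge\rho_m\omega+\frac{1-\rho_m}m\sum_a\sigma_a^2.\tag{9}$$

*Proof of Lemma A.1.* For (8), we may take $a=1$. For $2\le b\le m$, let $\mathcal E_b=\{|g_b|=Y\}$. These events partition the sample space up to a null set, so
$$\mathbb E\max_bZ_b^2-\sigma_1^2\ge\sum_{b=2}^m\mathbb E\big[1_{\mathcal E_b}(Z_b^2-Z_1^2)_+\big].$$

Fix $b$. Write $Z_b=V_{bb}g_b+u$ and $Z_1=V_{1b}g_b+w$, where $u$ and $w$ do not involve $g_b$, and put $x_b=V_{bb}^2-V_{1b}^2$. Changing the sign of $g_b$ preserves $\mathcal E_b$, $u$ and $w$. Averaging over this sign and using convexity gives
$$\mathbb E\big[1_{\mathcal E_b}(Z_b^2-Z_1^2)_+\big]\ge\mathbb E\big[1_{\mathcal E_b}(x_bg_b^2+u^2-w^2)_+\big]\ge\mathbb E\big[1_{\mathcal E_b}(x_bg_b^2-w^2)_+\big].$$

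Given $g_b$, the event $\mathcal E_b$ says that $|g_c|\le|g_b|$ for the other $c\in\{2,\dots,m\}$. Also, $w$ is a centered Gaussian of variance at most $\sigma_1^2$. By Šidák's inequality, for every $r\ge0$,
$$\mathbb P(|w|\le r,\ \mathcal E_b\mid g_b)\ge\mathbb P(\sigma_1|g_0|\le r)\,\mathbb P(\mathcal E_b\mid g_b).$$
Since $(y-w^2)_+=\int_0^{y_+}1\{w^2\le r\}\,dr$, it follows that
$$\mathbb E\big[1_{\mathcal E_b}(x_bg_b^2-w^2)_+\big]\ge\mathbb E\big[1_{\mathcal E_b}(x_bg_b^2-\sigma_1^2g_0^2)_+\big]=\frac{\mathbb E(x_bY^2-\sigma_1^2g_0^2)_+}{m-1}.$$
By Jensen's inequality, the sum of these terms over $b$ is at least $J(\sum_{b\ge2}x_b,\sigma_1^2)$. Finally,
$$\sum_{b\ge2}x_b=\omega-\sum_{b=1}^mV_{1b}^2\ge\omega-\sigma_1^2,$$
which proves (8).

For (9), let $\mathcal E'_a$ be the event that $|g_a|$ is the largest of $|g_1|,\dots,|g_m|$. Sign symmetry gives $\mathbb E[1_{\mathcal E'_a}g_cg_{c'}]=0$ for $c\ne c'$. Permutation symmetry gives
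$$\mathbb E[1_{\mathcal E'_a}g_c^2]=\begin{cases}e_m/m=\rho_m+(1-\rho_m)/m,&c=a,\\(1-e_m/m)/(m-1)=(1-\rho_m)/m,&c\le m,\ c\ne a,\\1/m\ge(1-\rho_m)/m,&c>m.\end{cases}$$
Hence $\mathbb E[1_{\mathcal E'_a}Z_a^2]\ge\rho_mV_{aa}^2+(1-\rho_m)\sigma_a^2/m$. Summing over $a$ proves (9). □

*Proof of Theorem 3.1.* (a) We have already seen that $\Lambda\le\hat\Lambda$. The program (6) is strictly feasible. By SDP duality, there are positive semidefinite matrices $X$ and $X_{sa}$ with
$$\operatorname{tr}(X\Sigma)=1,\qquad\sum_aX_{sa}=X\ \text{ for all }s,\qquad\hat\Lambda=\sum_s\mu(s)\omega_s,$$
where $\omega_s=\sum_a\phi(s,a)^\intercal X_{sa}\phi(s,a)$.

Let $\theta\sim N(0,X)$ and $\sigma_{sa}^2=\mathbb E(\phi(s,a)^\intercal\theta)^2$. Then $\sum_{s,a}\mu(s)\pi(a|s)\sigma_{sa}^2=\mathbb E[\theta^\intercal\Sigma\theta]=1$, so (2) gives
$$\Lambda\ge\sum_s\mu(s)\,\mathbb E\max_a(\phi(s,a)^\intercal\theta)^2.\tag{10}$$

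Fix $s$, and let
$$y_a=\frac{X_{sa}\phi(s,a)}{\sqrt{\phi(s,a)^\intercal X_{sa}\phi(s,a)}},$$
with $y_a=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $y_ay_a^\intercal\preceq X_{sa}$. We can therefore add vectors $y_{m+1},\dots,y_{m+d}$ so that $X=\sum_cy_cy_c^\intercal$. Then $\theta$ has the law of $\sum_cg_cy_c$. Lemma A.1 applies with $V_{ac}=\phi(s,a)^\intercal y_c$, for which $\sum_aV_{aa}^2=\omega_s$.

Average (8) with the weights $\mu(s)\pi(a|s)$. By (10) and Jensen's inequality,
$$\Lambda\ge1+J(\hat\Lambda-1,1)=\Psi_m(\hat\Lambda).$$
If $\pi$ is uniform, averaging (9) with the weights $\mu(s)$ gives $\Lambda\ge\rho_m\hat\Lambda+1-\rho_m=\Psi^{\rm u}_m(\hat\Lambda)$.

(b) The vector $\mu$ is computed by Gaussian elimination. Add to (6) the constraint $\lambda\le4\operatorname{tr}(\Sigma^{-1})$. The feasible set is then bounded, and it contains a ball around the point $M_s=2I$, $\lambda=3\operatorname{tr}(\Sigma^{-1})$. The optimal value is unchanged, and the inner and outer radii have polynomial bit length. The ellipsoid method [8] thus finds, in polynomial time, a feasible rational point with $\lambda\le\hat\Lambda+\eta/2$. Accept if $\gamma^2\lambda<1$, and output (7).

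Suppose that $\delta(\pi)\ge\delta_m(\gamma)+\eta$. Since $\delta(\pi)\le1$, we get
$$\Psi_m(\hat\Lambda)\le\Lambda\le\Psi_m(\gamma^{-2})-\eta.$$
As $\Psi_m$ is increasing and 1-Lipschitz, $\hat\Lambda\le\gamma^{-2}-\eta$, so the test accepts. The uniform case is the same, with $\Psi^{\rm u}_m$ in place of $\Psi_m$. □

## B Proof of Theorem 3.2

A *formula* is a conjunction of clauses, each a disjunction of literals on three distinct variables. Call it *far* if every assignment violates at least one tenth of its clauses. It is NP-hard to distinguish satisfiable formulas from far formulas [10].

The proof uses four lemmas. The first encodes a formula as a subspace. We write $[R]=\{1,\dots,R\}$ and regard $w\in\mathbb R^{\mathcal V\times[R]}$ as a family of blocks $w_v\in\mathbb R^R$.

**Lemma B.1.** *Fix an integer $K\ge1$ and let $R=7^K$. From a formula one can compute, in polynomial time, a set $\mathcal V$ and a rational basis of a nonzero subspace $W\subset\mathbb R^{\mathcal V\times[R]}$ with the following properties.*

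*(a) For $w\in W$, the block sum $\sum_iw_v(i)$ does not depend on $v$.*

*(b) If the formula is satisfiable, then $W$ contains a vector $w^\circ$ whose blocks are all standard basis vectors.*

*(c) If the formula is far, then $\sum_v\|w_v\|_\infty^2\le(3000/K)\|w\|^2$ for all $w\in W$.*

*Proof of Lemma B.1.* Let the formula have $N$ clauses, and number the seven satisfying assignments of each clause. Let $W_1\subset\mathbb R^{[N]\times[7]}$ consist of those $z$ for which there are real numbers $\sigma(z)$ and $p_x$, one for each variable $x$, such that
$$\sum_iz_C(i)=\sigma(z),\qquad\sum_{i\text{ sets }x\text{ true}}z_C(i)=p_x$$
for every clause $C$ and every variable $x$ in $C$. This subspace is nonzero, because each block has seven entries and only four prescribed sums.

Let $W=W_1^{\otimes K}$, with blocks indexed by $\mathcal V=[N]^K$ and coordinates within a block indexed by $[7]^K$. Property (a) holds for pure tensors, and hence on $W$. A satisfying assignment gives an element of $W_1$ whose blocks are standard basis vectors, and its tensor power proves (b).

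Now suppose that the formula is far. Let $\operatorname{sec}(z_C)$ be the second largest of the numbers $|z_C(i)|$, counted with multiplicity. We claim that every $z\in W_1$ satisfies
$$\operatorname{sec}(z_C)\ge|\sigma(z)|/12\quad\text{for at least one tenth of the clauses }C.\tag{11}$$
This is trivial if $\sigma(z)=0$. Otherwise rescale so that $\sigma(z)=1$, and set $x$ true exactly when $p_x>1/2$. Suppose that $\operatorname{sec}(z_C)<1/12$, and let $i$ index the entry of $z_C$ with the largest absolute value. If $i$ sets $x$ false, then $p_x$ is a sum of at most six other entries, so $|p_x|<1/2$. If $i$ sets $x$ true, then likewise $|1-p_x|<1/2$. Our assignment therefore agrees with $i$ and satisfies $C$. This proves (11).

Take $w\in W$ and $j\in[K]$. Fixing all components of $v$ and $i$ except the $j$-th gives a *slice* of $w$, which belongs to $W_1$. Let
$$c_j(v)=\max_{i_{-j}}\ \operatorname{sec}\big(w_v(\cdot,i_{-j})\big).$$
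Fix $v_{-j}$, and let $\sigma$ be the largest value of $|\sigma(z)|$ over the slices $z$ obtained by varying $i_{-j}$. The largest entry of $w_v$ differs from the block sum of its slice by six entries, each of size at most $c_j(v)$. Hence $\|w_v\|_\infty\le\sigma+6c_j(v)$ for every $v_j$. Applying (11) to a slice that attains $\sigma$ gives $\sum_{v_j}c_j(v)^2\ge N\sigma^2/1440$. Combining these bounds and summing over $v_{-j}$, we obtain
$$\sum_v\|w_v\|_\infty^2\le(2880+72)\sum_vc_j(v)^2.\tag{12}$$

Finally, fix $v$. For each $j$, choose two indices in $[7]^K$ that differ only in component $j$ and at which $|w_v|\ge c_j(v)$, and join them by an edge. These $K$ edges form a forest, since a cycle would change some component exactly once. Root each tree and assign every edge to its endpoint farther from the root. The assigned endpoints are distinct, so
$$\sum_jc_j(v)^2\le\|w_v\|^2.$$
Summing (12) over $j$ proves (c). □

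For a covariance matrix $G$ on $\mathbb R^m$, let $\Gamma(G)=\mathbb E\|Z\|_\infty^2$ with $Z\sim N(0,G)$. The function $\Gamma$ is continuous, and $\Gamma(cG)=c\,\Gamma(G)$ for $c\ge0$.

**Lemma B.2.** *Let $Z_1,Z_2,\dots$ be i.i.d. bounded centered vectors in $\mathbb R^m$ with covariance $G$. For each $\eta>0$ there is a constant $C$ such that every finite real sequence $w$ satisfies*
$$\mathbb E\Big\|\sum_iw_iZ_i\Big\|_\infty^2\le(\Gamma(G)+\eta)\|w\|^2+C\|w\|_\infty^2.$$

*Proof of Lemma B.2.* Otherwise there are unit vectors $w^{(l)}$ that violate the inequality with $C=l$. The left side is at most $\operatorname{tr}G$, so $\|w^{(l)}\|_\infty\to0$. By the Lindeberg central limit theorem, the sums converge in law to $N(0,G)$. Their fourth moments are uniformly bounded, so the left side tends to $\Gamma(G)$. This is a contradiction. □

**Lemma B.3.** *Consider an instance with zero rewards. Let $A$ be a symmetric matrix whose largest eigenvalue $\lambda$ is positive and simple, with eigenvector $\theta^\circ$. If $\bar F(\theta)=A\theta$ in a neighborhood of $\theta^\circ$, then the instance is divergent.*

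*Proof of Lemma B.3.* Since $\bar F$ is positively homogeneous, we may take $\|\theta^\circ\|=1$. Write $\theta=u\theta^\circ+\xi$ with $\xi\perp\theta^\circ$. For some $\zeta\in(0,1)$, we have $\bar F(\theta)=A\theta$ on the cone $\mathcal K=\{\|\xi\|<\zeta u\}$.

The map $e^{TA}$ multiplies $u$ by $e^{\lambda T}$, and $\|\xi\|$ by at most $e^{\lambda'T}$ for some $\lambda'<\lambda$. So it preserves $\mathcal K$ for $T\ge0$. Moreover, there is $\kappa>0$ such that, for all $\theta\in\mathcal K$ and $T\in[1,2]$,
$$\|\theta'-e^{TA}\theta\|\le\kappa\|\theta\|\quad\Longrightarrow\quad\theta'\in\mathcal K\ \text{ and }\ u(\theta')\ge e^{\lambda/2}u(\theta).\tag{13}$$

Assume $\epsilon_0\le1/4$, and choose times $0=k_0<k_1<\cdots$ with $T_{k_{l+1}}-T_{k_l}\in[1,2]$. Below, $C$ denotes constants that depend only on the instance.

Fix $k=k_l$, condition on the trajectory up to $S_k$, and suppose that $\theta_k\in\mathcal K$. For $k\le j\le k_{l+1}$, put
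$$y_j=e^{(T_j-T_k)A}\theta_k,\qquad N_j=F(X_j,y_j)-\bar F(y_j).$$
The $y_j$ are deterministic under this conditioning and have norm at most $C\|\theta_k\|$. By geometric mixing, $|\mathbb E[N_i^\intercal N_j]|\le C\varrho^{|i-j|}\|\theta_k\|^2$ for some $\varrho<1$. Hence
$$\mathbb E\Big\|\sum_{i=k}^{j-1}\epsilon_iN_i\Big\|^2\le C\epsilon_k\|\theta_k\|^2.$$
Also, $\|y_{j+1}-y_j-\epsilon_j\bar F(y_j)\|\le C\epsilon_j^2\|\theta_k\|$, and each $F(x,\cdot)$ is 2-Lipschitz. By Minkowski's inequality, $D_j=(\mathbb E\|\theta_j-y_j\|^2)^{1/2}$ satisfies
$$D_j\le2\sum_{i=k}^{j-1}\epsilon_iD_i+C\sqrt{\epsilon_k}\,\|\theta_k\|.$$
Grönwall's inequality gives $D_j\le C\sqrt{\epsilon_k}\|\theta_k\|$.

Call interval $l$ *good* if $\|\theta_{k_{l+1}}-y_{k_{l+1}}\|\le\kappa\|\theta_{k_l}\|$. By Chebyshev's inequality, it fails to be good with conditional probability at most $C\epsilon_{k_l}$. Choose $\bar\epsilon$ so that this is at most $1/2$. For $l\ge1$, monotonicity of the steps gives
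$$\epsilon_{k_l}\le\sum_{j=k_{l-1}}^{k_l-1}\epsilon_j^2.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the probability that all intervals completed by a given time $k$ are good is at least the right side of (5), for a suitable $C$.

On this event, (13) gives $\|\theta_{k_l}\|\ge e^{l\lambda/2}\|\theta_0\|/2$ whenever $k_l\le k$. Within an interval, the bound $\|\theta_{j+1}\|\ge(1-2\epsilon_j)\|\theta_j\|$ shows that the norm stays above $e^{-8}$ times its initial value. Since $T_j\le2(l+1)$ on interval $l$, (5) follows. □

**Lemma B.4.** *Fix rational distributions $\pi,\nu$ on $\mathcal A$ with full support, and a rational $q\in(0,1]$. Let*
$$p=1-q+q\sum_a\pi_a\nu_a,\qquad\Lambda_0=\frac{1-q+q\,\mathbb E\max_a\nu_ag_a^2}{p}.\tag{14}$$
*Suppose that $p<\gamma^2$, and fix $\eta>0$. There is a polynomial-time map from formulas to instances with zero rewards, discount factor $\gamma$ and action distribution $\pi$ at every state, such that far formulas give $\Lambda\le\Lambda_0+\eta$ and satisfiable formulas give divergent instances.*

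*Proof of Lemma B.4.* Choose a rational $r$ with $1/\gamma<r\le1/\sqrt p$, and an integer $L$ with $(L-1)(\gamma r-1)>1$. We will choose a small rational $t\in(0,1)$ and then a large integer $K$, both independently of the formula. Let $R$, $\mathcal V$ and $W$ be as in Lemma B.1.

*Step 1: the MDP.* There is a rest state, at which all features vanish. Under every action, the system stays there with probability $1/2$ and otherwise begins an episode with levels $1,\dots,L$. A state at level $\ell$ is a tuple $s=(v,h,z,x)$, where:

- $v\in\mathcal V$ is a block, drawn uniformly at the start of the episode;
- $h=(b_1,a_1,\dots,b_{\ell-1},a_{\ell-1},b_\ell)$ records the actions taken so far and one fresh Bernoulli$(q)$ bit $b_j$ for each level;
- $z\in\{0,1\}^R$ records which indices are *alive*, and its entries are i.i.d. Bernoulli$(t^3)$ at level 1;
- $x\in\mathcal A^R$ gives each index a preferred action, drawn independently from $\nu$ and afresh at each level.

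All these draws are independent. Taking action $a$ replaces $z_i$ by
$$z_i^+(a)=z_i\,1\{b_\ell=0\text{ or }x_i=a\}$$
and leads to level $\ell+1$, or to the rest state if $\ell=L$. We keep only the states that can be reached from the rest state. There are $O(|\mathcal V|)$ of them.

Under $\pi$ the chain is irreducible and aperiodic. From any state, it is at rest after $L$ steps with probability at least $2^{-L}$, which bounds its mixing time. Each level has stationary mass $1/(L+2)$. Conditioned on level $\ell$, the stationary state has the law of the $\ell$-th state of an episode. We write $\mathbb E_\ell$ for the expectation over a transition $(s,a,s')$ from that law.

*Step 2: the features.* Let $p_h=\prod_{j<\ell}\nu_{a_j}^{b_j}$, so that $\mathbb E_\ell[p_h]=p^{\ell-1}$. The actions are drawn independently of the state. Hence, given $(v,h,a)$, the pairs $(z_i,x_i)$ are i.i.d., with $z_i\sim$ Bernoulli$(t^3p_h)$ independent of $x_i\sim\nu$. Define
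$$f_i(s,a)=r^\ell\big(z_i^+(a)-t^3p_h\nu_a^{b_\ell}\big)+t^2\big(1\{x_i=a\}-\nu_a\big),\qquad Q_w(s,a)=\sum_iw_v(i)f_i(s,a),$$
with $Q_w=0$ at the rest state. Given $(v,h)$, the vectors $f_i(s,\cdot)\in\mathbb R^m$ are i.i.d. and centered. Their law depends on $h$, but not on $R$ or the formula. Call their covariance $G_h$. For $a\ne x_i$ and small $t$,
$$f_i(s,x_i)-f_i(s,a)\ge t^2\min_b\nu_b-r^Lt^3>0.\tag{15}$$

By rational Gram–Schmidt orthogonalization and scaling, compute a matrix $B$ whose columns form an orthogonal basis of $W$ and have norms in $[1-\zeta,1]$. Here $\zeta=\zeta_1/|\mathcal V|$, for a constant $\zeta_1\le1/4$ chosen in Step 5. Define the features by
$$\phi(s,a)^\intercal\theta=c_0\,Q_{B\theta}(s,a),$$
where the rational constant $c_0>0$ is small enough that $\|\phi(s,a)\|\le1$. The whole construction takes polynomial time.

*Step 3: four constants.* Let $n_\ell=(r^2p)^\ell$, which is nonincreasing in $\ell$. We have $f_i(s,a)=r^\ell z_i^+(a)+O(t^2)$ uniformly, while $z_i^+(a)$ has $L_2$ norm of order $t^{3/2}$. So, as $t\to0$,
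$$t^{-3}G_h\to\begin{cases}r^{2\ell}p_h\,\mathbf 1\mathbf 1^\intercal,&b_\ell=0,\\r^{2\ell}p_h\operatorname{diag}(\nu),&b_\ell=1.\end{cases}$$
Write $x'$ for the preferred actions at $s'$, and let $p'=1-q+q\sum_a\nu_a^2<1$. An index $i$ that is alive at $s'$ always survives the action $x'_i$. It survives the action $x'_j$, for $j\ne i$, with probability $p'$. Therefore
$$\begin{aligned}
U_0&:=\sum_{\ell\le L}\mathbb E_\ell[f_i(s,a)^2]&&=t^3\Big(\sum_{\ell\le L}n_\ell+o(1)\Big),\\
U_*&:=\sum_{\ell\le L}\mathbb E_\ell[\Gamma(G_h)]&&=t^3\Big(\Lambda_0\sum_{\ell\le L}n_\ell+o(1)\Big),\\
U_1&:=\sum_{\ell<L}\mathbb E_\ell[f_i(s,a)f_i(s',x_i')]&&=t^3\Big(r\sum_{\ell<L}n_\ell+o(1)\Big),\\
U_2&:=\sum_{\ell<L}\mathbb E_\ell[f_i(s,a)f_i(s',x_j')]&&=t^3\Big(p'r\sum_{\ell<L}n_\ell+o(1)\Big).
\end{aligned}$$
None of these depends on $i$, $j\ne i$, $R$ or the formula. Our choice of $L$ gives $(\gamma r-1)\sum_{\ell<L}n_\ell>n_L$. We can thus fix $t$ so that (15) holds and
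$$U_*\le(\Lambda_0+\eta/3)U_0,\qquad\gamma U_1>U_0>0,\qquad U_1>U_2.\tag{16}$$

Conditional independence and centering give
$$\mathbb E_\mu[Q_w(s,a)^2]=\frac{U_0\|w\|^2}{(L+2)|\mathcal V|}.\tag{17}$$
In particular, $\Sigma$ is a positive multiple of $B^\intercal B$. It is positive definite, with condition number at most 2.

*Step 4: far formulas.* Apply Lemma B.2 conditionally on $(v,h)$, for each of the finitely many histories $h$. This gives a constant $C$, independent of $K$ and the formula, such that
$$(L+2)|\mathcal V|\;\mathbb E_\mu[\max_aQ_w(s,a)^2]\le(U_*+\eta U_0/3)\|w\|^2+C\sum_v\|w_v\|_\infty^2.$$
Fix $K$ so that $3000C/K\le\eta U_0/3$. If the formula is far, then Lemma B.1(c), (16) and (17) give $\Lambda\le\Lambda_0+\eta$.

*Step 5: satisfiable formulas.* Let $w^\circ$ be as in Lemma B.1(b), and let $i(v)$ be the position of the 1 in block $v$. By (15), there is $\zeta_0>0$, independent of the formula, with the following property. Whenever $\|w-w^\circ\|<\zeta_0$, the action $x_{i(v)}$ maximizes $Q_w(s,\cdot)$ at every state $s=(v,h,z,x)$.

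For $i\ne j$, the variable $f_i(s,a)$ is centered and independent of both $f_j(s,a)$ and $f_j(s',x'_{i(v)})$, given $(v,h,a)$. All cross terms therefore vanish. For such $w$ and every $w'$, we obtain
$$\mathbb E_\mu\Big[Q_{w'}(s,a)\Big(\gamma\max_{a'}Q_w(s',a')-Q_w(s,a)\Big)\Big]=\frac{(w')^\intercal Hw}{(L+2)|\mathcal V|},$$
where
$$H=(\gamma U_1-U_0)I-\gamma(U_1-U_2)\Pi$$
and $\Pi$ is the projection onto the coordinates $(v,i)$ with $i\ne i(v)$. Consequently, on the open set $\{\theta:\|B\theta-w^\circ\|<\zeta_0\}$, the field $\bar F(\theta)$ is a fixed positive multiple of $B^\intercal HB\theta$.

The vector $w^\circ$ is an eigenvector of $H$ with eigenvalue $\gamma U_1-U_0>0$. To find a spectral gap, take $\xi\in W$ orthogonal to $w^\circ$, and let $o_v=\sum_{i\ne i(v)}\xi_v(i)$. By Lemma B.1(a), $\xi_v(i(v))+o_v$ does not depend on $v$. The numbers $\xi_v(i(v))$ sum to zero, so they are the numbers $-o_v$ with their mean removed. Hence
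$$\sum_v\xi_v(i(v))^2\le\sum_vo_v^2\le(R-1)\|\Pi\xi\|^2,$$
that is, $\|\Pi\xi\|^2\ge\|\xi\|^2/R$.

Let $B_0$ be $B$ with its columns normalized. We have shown that the largest eigenvalue of $B_0^\intercal HB_0$ is $\gamma U_1-U_0$, with eigenvector $B_0^\intercal w^\circ$ and spectral gap at least $\gamma(U_1-U_2)/R$. Also,
$$\|B^\intercal HB-B_0^\intercal HB_0\|\le2\zeta\|H\|.$$
A symmetric perturbation moves each eigenvalue by at most its norm. By the Davis–Kahan theorem [7], it moves the top unit eigenvector, up to sign, by at most a constant times its norm divided by the gap.

So, for small $\zeta_1$, the largest eigenvalue of $B^\intercal HB$ is positive and simple. It has an eigenvector $\theta^\circ$ with
$$\|B\theta^\circ-w^\circ\|\le C'\zeta\|w^\circ\|=C'\zeta\sqrt{|\mathcal V|}\le C'\zeta_1,$$
where $C'$ does not depend on the formula. Choose $\zeta_1$ so that also $C'\zeta_1<\zeta_0$. Lemma B.3 then shows that the instance is divergent. □

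It remains to choose the parameters in Lemma B.4.

*Proof of Theorem 3.2.* For the first statement, take $q=1$. At the point
$$\pi=(1,0,\dots,0),\qquad\nu=\Big(\gamma^2,\frac{1-\gamma^2}{m-1},\dots,\frac{1-\gamma^2}{m-1}\Big),$$
the formulas (14) give $p=\gamma^2$ and $\Lambda_0=\Psi_m(\gamma^{-2})$. Move a little mass from $\nu_1$ to the other actions, and then perturb $\pi$ slightly so that it has full support. By continuity, this yields rational parameters with $p<\gamma^2$ and $\Lambda_0\le\Psi_m(\gamma^{-2})+\eta/2$.

Apply Lemma B.4 with $\eta/2$. Satisfiable formulas give divergent instances, and far formulas give
$$\delta(\pi)\ge\frac1{\Psi_m(\gamma^{-2})+\eta}\ge\delta_m(\gamma)-\eta.$$

For the second statement, let $\pi$ and $\nu$ be uniform. Then
$$p=1-q\Big(1-\frac1m\Big),\qquad\Lambda_0=\frac{1-q+qe_m/m}{p}=\Psi_m^{\rm u}(1/p).$$
Since $\gamma^2>1/m$, a rational $q\in(0,1)$ can be chosen so that $p$ is below $\gamma^2$ and arbitrarily close to it. The same argument then applies with $\Psi_m^{\rm u}$ in place of $\Psi_m$. □
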